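# Sharp Regret Bounds for Multi-Armed Bandits with Self-Information Rewards, with and without Knowledge of the Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the informational multi-armed bandit (IMAB) of Weinberger and Yemini, in which the mean reward of an arm is the entropy of the source attached to it. Three upper confidence bound (UCB) policies are analyzed. The first shows that the minimax regret with $K$ arms, $\kappa$ symbols and $T\ge K$ rounds equals
$$\sqrt{KT}\log\kappa+T\log\Big(1+\frac{K\kappa}{T\log\kappa}\Big)$$
up to universal constants. The second improves the known gap-dependent regret bound and attains the Lai–Robbins constant on every finite alphabet. When $\kappa$ is only a loose bound on the support size, its regret grows logarithmically in $\kappa$, and a matching lower bound is proved. The third policy is told nothing about the alphabets. Its regret is $(\frac14+o(1))\log^2T$ per suboptimal arm, whatever the gaps and the distributions. Both this rate and the constant $\frac14$ are optimal among policies whose regret is subpolynomial in $T$ and at most linear in the support size.

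## I. Introduction

In a multi-armed bandit problem, a player repeatedly selects one of $K$ unknown sources and is judged by its regret, the expected reward it loses against the best source. Most policies rely on seeing the rewards, since averaging them gives a confidence interval for each arm.

The IMAB model of Weinberger and Yemini [1] withholds this information. Arm $i$ emits symbols from a probability mass function (PMF) $p_i$, and the symbol $y$ earns $-\log p_i(y)$. The player sees $y$, but cannot evaluate its reward. Let $\kappa$ be the alphabet size, $\Delta_i$ the entropy gap of arm $i$, and $\zeta_i=1-\sum_yp_i(y)^2$. The general data-dependent bound [1, Thm. 11] charges a suboptimal arm with terms of order
$$\frac{\log T}{\Delta_i}\log^2\frac{\kappa\log T}{\Delta_i}+\frac{\zeta_i\kappa}{\Delta_i}\log^2\frac{\kappa}{\Delta_i},\tag{1}$$
among others. A bias-corrected policy has an alphabet term of order $\kappa$ for a fixed gap [1, Thm. 2]. If the support has unknown size $S_i$ and all nonzero probabilities are at least $1/\kappa$, the alphabet term in [1, Thm. 14] is of order $\sqrt{\kappa S_i}$. Lower bounds are discussed there only for binary arms, and every policy needs $\kappa$ as an input.

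Our approach is to estimate the rewards that the player actually received. We show that the sum of $n$ unobserved rewards can be recovered from the symbols with an error that grows only logarithmically in $n$. This separates the cost of the alphabet from the cost of ordinary reward noise, and each can then be treated sharply.

*Main contributions and paper outline.* Sections II and III give the model and a generic algorithm. Section IV constructs the reward estimator and determines the minimax regret for all $K$, $\kappa$ and $T\ge K$, with no logarithmic gap (Theorem 2). Section V improves both terms of (1), attains the exact asymptotic constant, and replaces $\sqrt{\kappa S_i}$ by at most $S_i\log(e\kappa/S_i)$ with no assumption on the smallest probability (Theorem 4). It also shows that the new alphabet term is necessary (Theorem 5). Section VI removes all knowledge of the alphabet and finds the exact asymptotic price of doing so (Theorems 6 and 7). Section VII summarizes, and the proofs are in the appendices.

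*Related work.* The sample size $\kappa/\log\kappa$ for entropy estimation is due to Valiant and Valiant [4]. Minimax rates were obtained by polynomial approximation and moment matching in [5], [6], and our lower bounds use that moment-matching method. The undersampled regime was treated in [7], which also shows that point estimation adapts to the support size at no cost in rate. High-probability estimators appear in [8]. Our estimator starts from Grassberger's digamma correction [9], and adds a smoothed alternating series in the spirit of [10]. Concentration of the empirical divergence and of the self-information is studied in [11] and [12].

On the bandit side, we use the exploration bonus of MOSS [13], [14], the empirical-variance idea of UCB-V [15], and the divergence index of [2], [3]. Lemma 8 is a version of the universal-portfolio argument [16], [17]. An unknown reward range or tail is known to rule out logarithmic regret [18]–[20], and the proof of Theorem 7 adapts the contamination argument of Hadiji and Stoltz [18]. Best-arm identification for functionals, including entropy, is considered in [21], and utilities of the mixture of the played arms in [22]. I know of no earlier result that determines the minimax IMAB regret, or the optimal regret without a bound on the alphabet.

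## II. Problem Formulation

Logarithms are natural, $x_+=x\vee0$ and $\log_+x=(\log x)_+$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants, and $C$ denotes a universal constant that may change between lines. We write $D(p\|q)$ for the Kullback–Leibler divergence. Total variation distance is the largest difference between the probabilities of an event. The empirical standard deviation of $n$ numbers, with normalization $1/n$, is $\mathrm{sd}(\cdot)$. We also let
$$\Psi(x,y):=x\log(1+y/x),\qquad\Psi(0,y):=0 .$$

An instance consists of $K\ge2$ finitely supported PMFs $p_1,\dots,p_K$ on $\mathbb N$. Each arm has its own independent IID sequence of symbols, and a play reveals the next one. For $Y\sim p$, let
$$H(p):=\mathbb E[-\log p(Y)],\qquad V(p):=\mathrm{Var}[-\log p(Y)],\qquad\zeta(p):=1-\sum_yp(y)^2 .$$
The quantity $V(p)$ is the *varentropy*. The values for arm $i$ are $H_i$, $V_i$, $\zeta_i$, and $S_i:=2\vee|\mathrm{supp}\,p_i|$. For an integer $\kappa\ge2$, the class $\mathcal P_\kappa$ contains the instances with all $S_i\le\kappa$.

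Let $i^*$ be an arm of largest entropy $H^*$, let $\Delta_i:=H^*-H_i$, and let $N_i(T)$ count the plays of arm $i$ in $T$ rounds. The pseudo-regret is
$$R(T):=\sum_i\Delta_i\,\mathbb E[N_i(T)] .$$

For an IID sample $\boldsymbol Y=(Y_1,\dots,Y_n)$ from $p$, let $M_y$ be the number of occurrences of $y$, let $\hat p(y):=M_y/n$, and let $\hat S$ be the number of distinct symbols. The unobserved rewards are $Z_\ell:=-\log p(Y_\ell)$. Their average satisfies
$$\bar Z=H(\hat p)+D(\hat p\|p).\tag{2}$$

## III. A Generic Upper Confidence Bound Algorithm

All three policies have the form of [1, Alg. 1], and none uses the horizon.

> **Algorithm 1.** Input: an index function $U(\boldsymbol Y,t)$.
> 1. In rounds $1,\dots,K$, play each arm once.
> 2. In round $t>K$, play an arm that maximizes $U(\boldsymbol Y_i,t)$, where $\boldsymbol Y_i$ is the sample collected so far from arm $i$.

| Theorem | Known to the player | Index | Guarantee | Lower bound |
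|---|---|---|---|---|
| 2 | $\kappa$ | (6) | minimax | Theorem 2 |
| 4 | $\kappa$, possibly loose | (13) | gap-dependent | Theorems 4 and 5 |
| 6 | nothing | (16) | gap-dependent | Theorems 5 and 7 |

*Table I. Inputs to Algorithm 1 and the corresponding results.*

## IV. Upper Confidence Bounds with Reconstructed Rewards

By (2), recovering $\bar Z$ amounts to estimating $D(\hat p\|p)$. Let $\psi$ be the digamma function, and set
$$f_j:=\frac{2^{2j+1}}{(2j+2)!},\qquad F(x):=\sum_{j\ge0}f_j(-x)^j=\frac{\sin^2\sqrt x}{x}.$$
For integers $L,k\ge1$, define $b_L(0)=c_L(0)=0$ and
$$b_L(k):=k(\log k-\psi(k))+(-1)^{k-1}k!\sum_{j\ge k}f_jL^j\int_0^\infty\frac{s^{j-k}e^{-s}}{F(-Ls)}\,ds,$$
$$c_L(k):=(-1)^{k-1}k!\,f_{k-1}L^{k-1}.$$
Given $\kappa$ and a confidence parameter $u\ge1$, put
$$\hat m:=3(\hat S+u),\qquad\eta_L:=4e^L\sqrt{\hat mu},\qquad A(m):=2+\log(1+\kappa/m).$$
The following statistics are candidate upper bounds on $nD(\hat p\|p)$:
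$$\begin{aligned}G_0&:=2\hat S\log(3e\kappa/\hat S)+2u,\\ G_L&:=\sum_yb_L(M_y)+\Psi\Big(\Big[\sum_yc_L(M_y)+\eta_L\Big]_+,\frac{6\kappa}L\Big)+3A(\hat m)\eta_L .\end{aligned}\tag{3}$$
The three terms of $G_L$ are an estimate, a bound on its bias, and a bound on its fluctuation. The reconstructed average reward is
$$\hat H(\kappa,u):=H(\hat p)+\frac1n\min_{0\le L\le\log n}G_L .\tag{4}$$
The proofs for this section are in Appendix B.

**Proposition 1.** *Let $p$ have at most $S$ symbols, where $2\le S\le\kappa$. With probability at least $1-15n^2e^{-u}$,*
$$0\le n\big(\hat H(\kappa,u)-\bar Z\big)\lesssim\min\left\{\frac{S\log(e\kappa/S)}{\log(e+S/u)}+u,\ \ \Psi\Big(n,\frac\kappa{\log\kappa}\Big)+u^8\right\}.\tag{5}$$

We can now run a classical policy on the reconstructed rewards. With $m_t:=\lceil t/K\rceil$ and $\sigma:=3+\log\kappa$, let
$$U(\boldsymbol Y,t):=\hat H\big(\kappa,4\log(2nm_t)\big)+2\sigma\sqrt{\frac{\log_+(m_t/n)}n}.\tag{6}$$

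**Theorem 2.** *For all $T\ge K\ge2$ and $\kappa\ge2$,*
$$\inf_{\text{policies}}\ \sup_{\mathcal P_\kappa}R(T)\ \asymp\ \sqrt{KT}\log\kappa+T\log\Big(1+\frac{K\kappa}{T\log\kappa}\Big).\tag{7}$$
*Algorithm 1 with the index (6) attains the upper bound for all $T$ simultaneously.*

For $T\ge K\kappa/\log\kappa$, the rate is $\sqrt{KT}\log\kappa+K\kappa/\log\kappa$. Thus no logarithm of $T$ is needed, and the alphabet term is sublinear in $\kappa$. In particular, the regret per round can be small when each arm has been played far fewer than $\kappa$ times.

## V. Upper Confidence Bounds with Varentropy Estimation

The bonus in (6) is tuned to the worst source in $\mathcal P_\kappa$. We next adapt it to the varentropy and to the true support size. The proofs are in Appendix C.

### A. A Gap-Dependent Regret Bound

Let $t\ge2$ and $n\le t$. From now on, $u:=10\log(2t)$ and $B_s:=\log(e+sn/u)$. Let $\hat\sigma$ be the empirical standard deviation of the $n$ numbers $B_\kappa\wedge\log(1/\hat p(Y_\ell))$. Define
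$$W(\kappa,t):=\hat H(\kappa,u)+\left(\hat\sigma+\sqrt{\frac{(B_\kappa+2)G_0}n}\right)\sqrt{\frac{2u}n}+\frac un,\tag{8}$$
$$\Phi(S,\kappa,t):=\frac{S\log(e\kappa/S)}{\log(e+S/\log^2t)}.\tag{9}$$

**Proposition 3.** *Let $p$ have at most $S$ symbols, where $2\le S\le\kappa$. Write $W=W(\kappa,t)$ and $\Phi=\Phi(S,\kappa,t)$. For each $v\in(0,u]$, with probability at least $1-t^{-8}-(n+1)e^{-v}$,*
$$H(p)\le W+vB_S/n.\tag{10}$$
*Moreover, with probability at least $1-t^{-8}$, both of the following hold:*
$$n(W-H(p))\lesssim\sqrt{nV(p)u}+uB_S+\Phi+\sqrt{u(u+\Phi)\log\kappa},\tag{11}$$
$$n(W-H(p))\lesssim\sqrt{nV(p)u}+uB_\kappa+(n\zeta(p)+u)\log\kappa.\tag{12}$$

The coefficient of $vB_S/n$ in (10) is exactly one, which will matter in Section VI. We combine (10) with the classical divergence index. Let $U_{\rm kl}$ be the largest entropy of a PMF $q$ that has at most $\kappa$ symbols and satisfies
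$$nD(\hat p\|q)\le\log\big(t\log^2(et)\big)+(\kappa+2)\log(n+1).$$
The index is
$$U(\boldsymbol Y,t):=\min\{W(\kappa,t)+uB_\kappa/n,\ U_{\rm kl}\}.\tag{13}$$

**Theorem 4.** *Run Algorithm 1 with the index (13). For every instance in $\mathcal P_\kappa$ and every $T\ge2$,*
$$R(T)\lesssim\sum_{i:\Delta_i>0}\left[\frac{V_i\log T}{\Delta_i}+\log\Big(e+\frac\kappa{\Delta_i}\Big)\log T+\Phi(S_i,\kappa,T)\,\mathbb 1\{\Delta_i\le C\zeta_i\log\kappa\}\right].\tag{14}$$
*In addition, with $D_i^*:=\min\{D(p_i\|q):|\mathrm{supp}\,q|\le\kappa,\ H(q)\ge H^*\}$,*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{D_i^*}.\tag{15}$$
*If $H^*<\log\kappa$, this constant is optimal among policies with $R(T)=o(T^a)$ for every $a>0$ and every instance in $\mathcal P_\kappa$.*

The asymptotic statement follows the argument of [2], [3]. The new part is that it holds together with (14).

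Let us compare (14) with (1). Since $V_i\lesssim\log^2\kappa$ and $\Delta_i\le\log\kappa$, the first two terms of (14) are at most a constant times the first term of (1), and the factor $(\log\log T)^2$ is gone. The third term is at most $\kappa$, however small the gap is. It is present only if $\zeta_i/\Delta_i\gtrsim1/\log\kappa$, in which case the second term of (1) is $\gtrsim\kappa\log\kappa$. Hence (14) is never worse than (1) beyond a constant factor, and the alphabet size no longer multiplies $1/\Delta_i$.

The indices are computed arm by arm. The proof of (14) therefore also allows separate bounds $\kappa_i$, as in [1], if $\Delta_i+\log\kappa_i\log T$ is added to the $i$th summand.

### B. The Cost of a Loose Bound on the Support Size

The factor $\log(e\kappa/S)$ in (9) is paid by every policy that has even a weak guarantee on $\mathcal P_\kappa$.

**Theorem 5.** *There are universal constants $c,S_0>0$ with the following property. Let $S_0\le S\le\kappa$, $T\ge S\log\kappa$ and $\Delta:=c\log(e\kappa/S)/\log\kappa$. Consider only instances whose nonzero gaps are at least $\Delta$. If a policy has $R(T)\le\Delta T/10$ on all such instances in $\mathcal P_\kappa$, then on one such instance in $\mathcal P_S$,*
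$$R(T)\gtrsim\frac{KS\log(e\kappa/S)}{\log S}.$$

On these instances, the first two terms of (14) are $O(\log^3\kappa\,\log T)$ per arm. Theorems 4 and 5 therefore agree up to a constant when, for example, $S$ and $\kappa$ grow as fixed powers of $T$.

## VI. Entropy Rewards without Knowledge of the Alphabet

Now the player is given no bound on the supports. A policy must then decide how its regret may grow with the unknown support size. Fix $K$ and $\gamma\ge1$. Call a policy *$\gamma$-consistent* if, for all $a,\Delta>0$, there is a constant $C_{a,\Delta}$ such that
$$R(T)\le C_{a,\Delta}\,S^\gamma T^a$$
for all $T$, all $S\ge2$, and all instances in $\mathcal P_S$ whose nonzero gaps are at least $\Delta$. The case $\gamma=1$ asks for the linear dependence that [1, Thm. 2] obtains with a known alphabet.

The index below has a simple motivation. If the best arm has $S$ symbols, a $\gamma$-consistent player may underestimate it with probability about $S^\gamma/t$. By (10), this calls for a bonus of about $\log(t/S^\gamma)\log S/n$, whose maximum over $S$ is $\log^2t/(4\gamma n)$. We therefore set
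$$U(\boldsymbol Y,t):=W(t^2,t)+\frac1n\left[\frac{\log^2t}{4\gamma}+u\log(nu)\right].\tag{16}$$
The proofs for this section are in Appendix D.

**Theorem 6.** *Run Algorithm 1 with the index (16), and let $S:=\max_iS_i$. For every $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $\epsilon$, such that for every instance and every $T\ge2$,*
$$R(T)\le\sum_{i:\Delta_i>0}\left[\Big(\frac1{4\gamma}+\epsilon\Big)\log^2T+C_\epsilon\Gamma_i(T)\log T+C\Delta_i\right]+\frac{CS^\gamma}{\log S},\tag{17}$$
*where*
$$\Gamma_i(T):=\frac{V_i}{\Delta_i}+\log\Big(e+\frac{S_i\log T}{\Delta_i}\Big)+\frac{S_i}{\log(e+S_i/\log^2T)}.$$
*In particular, the policy is $\gamma$-consistent.*

**Theorem 7.** *Every $\gamma$-consistent policy satisfies, on every instance,*
$$\liminf_{T\to\infty}\frac{R(T)}{\log^2T}\ge\frac{|\{i:\Delta_i>0\}|}{4\gamma}.$$
*For the policy of Theorem 6, the limit exists and equals the right-hand side.*

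Unlike the Lai–Robbins constant, this constant depends on the instance only through the number of suboptimal arms.

The alphabet term of (17), which is of order $S_i\log T/\log S_i$ for $S_i\ge\log^3T$, is also necessary. Take $\kappa=\lceil T^{1/(2\gamma)}\rceil$ and $S_0\le S\le\sqrt\kappa$ in Theorem 5. Then $\Delta\ge c/2$, so a $\gamma$-consistent policy meets the hypothesis for all large $T$. Its regret on some instance in $\mathcal P_S$ with nonzero gaps at least $c/2$ is therefore $\gtrsim KS\log T/(\gamma\log S)$.

## VII. Summary

Reconstructing the unobserved rewards gives the minimax IMAB regret up to universal constants, and a gap-dependent bound in which the alphabet size enters additively. A loose bound $\kappa$ on a support of size $S$ multiplies the alphabet term by $\log(e\kappa/S)$. With no bound at all, the optimal regret of a $\gamma$-consistent policy is asymptotically $\log^2T/(4\gamma)$ per suboptimal arm. The universal constants were not optimized. The bounds (7) and (14) are attained by different indices, and whether one index attains both remains open.

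## Appendix A. Auxiliary Inequalities

We use the following standard facts.

**(F1)** The function $\Psi$ is nondecreasing in each argument, concave and positively homogeneous. Hence $\sum_j\Psi(x_j,y_j)\le\Psi(\sum_jx_j,\sum_jy_j)$. Also, $(x\wedge y)\log2\le\Psi(x,y)\le y$.

**(F2)** Let $X_j$ be independent with $\sum_j\mathbb E[e^{|X_j|/\tau}-1]\le v$. Each of $\pm\sum_j(X_j-\mathbb EX_j)$ exceeds $\tau(2\sqrt{vu}+u)$ with probability at most $e^{-u}$. This is Bernstein's inequality [23, Thm. 2.10], since $\sum_j\mathbb E|X_j|^k\le k!\tau^kv$.

**(F3)** Let $X_j\in[0,b]$ be independent, with sum $X$. Each of the bounds $X\le2\mathbb EX+bu$ and $\mathbb EX\le2X+2bu$ fails with probability at most $e^{-u}$. This follows from Markov's inequality for $e^{\pm X/b}$.

**(F4)** For $a,b,\delta>0$ and $n\ge0$, we have $a\log(e+bn)\le\delta n+a\log(e+ab/\delta)$. Indeed, $e+bn\le(e+ab/\delta)(1+\delta n/a)$.

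**(F5)** Let $\mathbb Q$ be the law of the game after $p_i$ is replaced by $q$. Then [24, Thm. 14.2 and Lemma 15.1]
$$\mathbb P[N_i(T)>T/2]+\mathbb Q[N_i(T)\le T/2]\ge\tfrac12\exp\big(-\mathbb E[N_i(T)]\,D(p_i\|q)\big).$$

**Lemma 8.** *Let $X_1,\dots,X_n\in[0,B]$ be IID with mean $\mu$, and let $v>0$. With probability at least $1-(n+1)e^{-v}$,*
$$\mu\le\bar X+\mathrm{sd}(X)\sqrt{2v/n}+Bv/n .$$

*Proof.* We may assume $\mu<B$. For $\lambda\in[0,1]$, expand
$$\Pi(\lambda):=\prod_\ell\Big(1-\lambda+\lambda\frac{B-X_\ell}{B-\mu}\Big)=\sum_{k=0}^n\binom nk\lambda^k(1-\lambda)^{n-k}E_k .$$
Each $E_k$ is nonnegative with mean one, and $\sup_\lambda\Pi(\lambda)\le\sum_kE_k$. So $\sup_\lambda\Pi(\lambda)\le e^v$ with the stated probability.

For $\theta\in(0,1/B)$, the affine function $x\mapsto\frac{1-\theta(x-\bar X)}{1-\theta(\mu-\bar X)}$ equals one at $\mu$ and lies in $(0,1)$ at $B$. It is therefore a factor of the above form for some $\lambda\in[0,1]$. Since $\log(1-z)\ge-z-\frac{z^2}{2(1-\theta B)}$ for $z\le\theta B$, we obtain
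$$\frac vn\ge\theta(\mu-\bar X)-\frac{\theta^2\,\mathrm{sd}(X)^2}{2(1-\theta B)}.$$
With $1/\theta=B+r$, this reads $\mu-\bar X\le Bv/n+rv/n+\mathrm{sd}(X)^2/(2r)$. Take the infimum over $r>0$. ∎

## Appendix B. Proofs for Section IV

Let $d(k,x):=k\log(k/x)-k+x\ge0$. For a sample of size $n$,
$$nD(\hat p\|p)=\sum_{y\in\mathrm{supp}\,p}d(M_y,np(y)).$$
We first compute the bias of $b_L$ as an estimator of one summand.

**Lemma 9.** *We have $|b_L|\le1+e^L$ and $|c_L|\le e^L$. Let $M$ be Poisson with mean $x>0$, and let $\mu(x):=xe^{-x}F(Lx)$. Then*
$$\mathbb E\,c_L(M)=\mu(x)\in[0,x\wedge L^{-1}],\qquad0\le\mathbb E[d(M,x)-b_L(M)]\le\Psi(\mu(x),6/L).$$

*Proof.* From $\binom{2j}j\ge4^j/(2j+1)$ we get $f_j\le1/((j+1)\,j!^2)$. Hence $|c_L(k)|\le L^{k-1}/(k-1)!\le e^L$. For $z>0$,
$$F(-z)=\frac{\sinh^2\sqrt z}{z}\ge(1+z/6)^2\ge1 .$$
The second term of $b_L(k)$ is therefore at most $\sum_{j\ge k}L^jk!(j-k)!/j!^2\le e^L$ in absolute value. The first term lies in $[0,1]$. These bounds also justify the interchanges of sums and integrals below. The formula for $\mathbb E\,c_L(M)$ is the series of $F$, and $\mu(x)=e^{-x}\sin^2(\sqrt{Lx})/L$ gives its range.

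Next, $\mathbb E\psi(M+1)=\log x+\int_x^\infty e^{-z}z^{-1}dz$. Indeed, both sides have derivative $(1-e^{-x})/x$ and tend to $\psi(1)$ as $x\downarrow0$. Reading $k\psi(k)$ as zero at $k=0$, we have $\mathbb E[M\psi(M)]=x\,\mathbb E\psi(M+1)$. Thus
$$\mathbb E\,d(M,x)=\mathbb E[M\log M-M\psi(M)]+xe^{-x}\int_0^\infty\frac{e^{-s}}{x+s}\,ds .$$
Since $\sum_{k=1}^j(-x)^{k-1}s^{j-k}=(s^j-(-x)^j)/(x+s)$, the second term of $b_L(M)$ has mean
$$xe^{-x}\int_0^\infty\frac{e^{-s}}{F(-Ls)}\cdot\frac{F(-Ls)-F(Lx)}{x+s}\,ds .$$
Subtracting gives
$$\mathbb E[d(M,x)-b_L(M)]=\mu(x)\int_0^\infty\frac{e^{-s}}{F(-Ls)}\,\frac{ds}{x+s}.$$
The function $e^{-s}/F(-Ls)$ takes values in $[0,1]$ and has integral at most $6/L$. As $1/(x+s)$ is decreasing, the last integral is at most $\int_0^{6/L}ds/(x+s)=\log(1+6/(Lx))$. Finally, use $x\ge\mu(x)$. ∎

*Proof of Proposition 1.* **Step 1: Poisson counts.** First let the $M_y$ be independent Poisson variables with means $x_y=np(y)$, and write $d_y=d(M_y,x_y)$. The two Chernoff bounds give $\mathbb P[d_y>z]\le2e^{-z}$, so $\mathbb Ee^{d_y/2}\le3$.

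For $1\le k\le n\wedge\kappa$ and $\theta=k/(3\kappa)$,
$$\mathbb E\big[e^{\sum_yd_y/2}\,\theta^{\hat S}\big]\le\prod_y\big(e^{-x_y/2}+3\theta\big)\le e^k .$$
Markov's inequality yields
$$\mathbb P\Big[\hat S=k,\ \sum_yd_y>G_0\Big]\le e^{-u}.\tag{18}$$

Put $m:=\mathbb E\hat S+u$. By (F3), $m\le\hat m$ except with probability $e^{-u}$. Fix $L\ge1$, and let
$$X_y:=d_y-b_L(M_y),\qquad A:=A(m),\qquad\tau:=2A+1+e^L\le\tfrac32Ae^L .$$
On $\{d_y\le2A\}$ we have $|X_y|\le\tau$, and $X_y=x_y$ when $M_y=0$. This event therefore contributes at most
$$(e-1)\big(\mathbb P[M_y\ge1]+x_ye^{-x_y}/\tau\big)\le3\,\mathbb P[M_y\ge1]$$
to $\mathbb E[e^{|X_y|/\tau}-1]$. On $\{d_y>2A\}$ we have $e^{|X_y|/\tau}\le e^{d_y/(2A)}\le e^{1-A}e^{d_y/2}$. Altogether,
$$\sum_y\mathbb E[e^{|X_y|/\tau}-1]\le3m+3\kappa e^{1-A}\le6m .$$
By (F2) and $u\le m$, the sum $\sum_yX_y$ is within $9e^LA(m)\sqrt{mu}$ of its mean, except with probability $2e^{-u}$. In the same way, with $\tau=e^L$ and $v=2m$, the sum $\sum_yc_L(M_y)$ is within $4e^L\sqrt{mu}$ of its mean $\bar\mu:=\sum_y\mu(x_y)$.

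Differentiation shows that $A(m)\sqrt m$ is nondecreasing in $m$. On these events, therefore,
$$\Big|\sum_y(X_y-\mathbb EX_y)\Big|\le3A(\hat m)\eta_L,\qquad\Big|\sum_yc_L(M_y)-\bar\mu\Big|\le\eta_L .\tag{19}$$

**Step 2: fixed sample size.** Over all $k$ and all $1\le L\le\log n$, the exceptional events have total probability at most $5ne^{-u}$. Conditioning on $\sum_yM_y=n$ produces the counts of an IID sample. This condition has probability at least $1/(e\sqrt n)$. So for an IID sample, with probability at least $1-15n^2e^{-u}$, we have $\sum_yd_y\le G_0$ and (19) holds for all these $L$.

By Lemma 9 and (F1), $0\le\sum_y\mathbb EX_y\le\Psi(\bar\mu,6\kappa/L)$, where the expectations are still the Poisson ones. Also $\bar\mu\le n\wedge(S/L)$. Hence (19) gives
$$0\le G_L-nD(\hat p\|p)\le\Psi\Big(\big(n\wedge\tfrac SL\big)+2\eta_L,\frac{6\kappa}L\Big)+6A(\hat m)\eta_L .\tag{20}$$
With (2), this proves the left inequality in (5). The error $n(\hat H-\bar Z)$ is at most $G_0$, and at most the right side of (20) for each admissible $L$.

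**Step 3: the first bound in (5).** Let $a=\log(e\kappa/S)$ and $\rho=S/u$. Note that $k\log(3e\kappa/k)$ is increasing for $k\le\kappa$.

- If $\rho\le e^4$, then $G_0\lesssim Sa+u$, which suffices.
- If $n\le\sqrt S$, then $G_0\lesssim\sqrt S(a+\log S)+u\lesssim Sa/\log(e+S)+u$.
- Otherwise take $L=\lfloor\frac14\log\rho\rfloor\in[1,\log n]$. Then $\hat m\le6S$ and $\eta_L\le10S\rho^{-1/4}\le10S/L$. Monotonicity of $A(m)\sqrt m$ gives $A(\hat m)\eta_L\le10A(6S)S/L$. So (20) is $\lesssim Sa/L$.

**Step 4: the second bound in (5).**

- If $\kappa\le e^{16}u^8$, then $G_0\lesssim u^8$.
- If $n\le\sqrt\kappa$, then $G_0\lesssim n\log\kappa+u\lesssim\Psi(n,\kappa/\log\kappa)+u$.
- Otherwise take $L=\lfloor\frac1{16}\log\kappa\rfloor\in[1,\log n]$, and let $s=n\wedge\kappa\ge\sqrt\kappa$. Then $\hat m\le6s$ and $\eta_L\le10s\kappa^{-1/8}$. Thus $\eta_L\le10n$ and $A(\hat m)\eta_L\lesssim s/\log\kappa$. By (F1), (20) is $\lesssim\Psi(n,\kappa/\log\kappa)$. ∎

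*Proof of the upper bound in Theorem 2.* Since $\mathbb P[Z>z]\le\kappa e^{-z}$, every arm satisfies $(\mathbb EZ^4)^{1/4}\le\log\kappa+24^{1/4}\le\sigma$. Write $\omega(n,m):=2\sigma\sqrt{\log_+(m/n)/n}$, and let $\bar Z_{i,n}$ be the average of the first $n$ rewards of arm $i$.

**The best arm.** Let $\xi_t:=\sup_n\big(H^*-\bar Z_{i^*,n}-\omega(n,m_t)\big)_+$. Because $Z\ge0$, we have $\mathbb Ee^{\lambda(H^*-Z)}\le e^{\lambda^2\sigma^2/2}$ for $\lambda\ge0$. Doob's inequality gives
$$\mathbb P\Big[\max_{n\le k}n(H^*-\bar Z_{i^*,n})>x\Big]\le e^{-x^2/(2k\sigma^2)} .$$
For $k/2<n\le k$, we have $n\,\omega(n,m_t)\ge\sigma\sqrt{2k\log_+(m_t/k)}$. Integrating the tail beyond this value and summing over $k=1,2,4,\dots$ gives
$$\mathbb E\xi_t\lesssim\sum_k\frac\sigma{\sqrt k}\Big(1\wedge\frac k{m_t}\Big)\lesssim\frac\sigma{\sqrt{m_t}}.\tag{21}$$

**Exceptional plays.** Let $m=m_T$ and $\mathcal E(n):=C[\Psi(n,\kappa/\log\kappa)+\sqrt{n+m}]$, with $C$ so large that $\mathcal E(n)$ dominates (5) at confidence parameter $4\log(2nm)$. Discard the following plays:

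- the first $K$ rounds;
- each round $t$ in which (5) fails for arm $i^*$, for some $n$, at parameter $4\log(2nm_t)$;
- each play of an arm with $n$ samples for which (5) fails at parameter $4\log(2nm)$.

The failure probabilities are at most $n^{-2}m_t^{-4}$ and $n^{-2}$, respectively. The expected number of discarded plays is thus $O(K)$, and their cost is $O(K\log\kappa)$.

**Remaining plays.** The estimator $\hat H$ is nondecreasing in its confidence parameter, so (6) is nondecreasing in $t$. If arm $i$ is played in a remaining round $t$ with $n$ samples, comparing its index with that of $i^*$ gives
$$\Delta_i\le\xi_t+(\bar Z_{i,n}-H_i)+\omega(n,m)+\mathcal E(n)/n .$$
The plays of arm $i$ with $n\Delta_i\le2\mathcal E(n)$ cost at most $2\mathcal E(N_i(T))$ in total, as one sees from the largest such $n$. By concavity, their cost over all arms is at most $2K\mathcal E(T/K)$, which is within (7).

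With $\delta=\sigma/\sqrt m$, each other play satisfies
$$\Delta_i/2\le\xi_t+\delta+(\bar Z_{i,n}-H_i-\delta)_++\omega(n,m).$$
The second and fourth moments give
$$\mathbb E(\bar Z_{i,n}-H_i-\delta)_+\lesssim\min\{\sigma n^{-1/2},\ \sigma^4n^{-2}\delta^{-3}\}.$$
The sum of this bound over $n$ is $O(\sigma\sqrt m)$, and so is $\sum_n\omega(n,m)$. Each pair $(i,n)$ occurs at most once. With (21), these plays cost $O(\sigma\sqrt{KT})$ in expectation. ∎

The lower bounds rest on the next lemma. It follows the method of [5], [6], and in addition keeps one of the two supports small.

**Lemma 10.** *There are universal constants $n_0\ge4$ and $c_0>0$ with the following property. Let $n\ge n_0$, $\kappa\ge s_n:=500\,n\log n$ and $g:=c_0\log(2\kappa/s_n)$. There are a number $h$ and random PMFs $P_0,P_1$ on $\{1,\dots,\kappa\}$ such that, surely,*
$$|\mathrm{supp}\,P_0|\le s_n,\qquad H(P_0)\le h-g,\qquad H(P_1)\ge h+g,$$
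*and the laws of $n$ conditionally IID samples from $P_0$ and from $P_1$ are within total variation distance $1/10$.*

*Proof.* Let $m=2n$, $L=\lceil2\log m\rceil$ and $\eta=s_n/\kappa\le1$. Note that $60mL\le s_n$.

**Matching moments.** For $0\le j\le L$, let $z_j=1+j^2$, and let $w_j=\prod_{k\ne j}z_k/(z_k-z_j)$ be the Lagrange weights for evaluation at zero. The product $\prod_{k\ne j}|k^2-j^2|$ equals $L!^2$ for $j=0$ and $(L-j)!(L+j)!/2$ otherwise, so it is at least $L!^2/2$. Also $\prod_kz_k\le L!^2\sinh(\pi)/\pi\le4L!^2$. Hence $|w_j|\le8/z_j$. Since $\sum_j1/z_j<2.1$, we get $\sum_j|w_j|\le17$.

Put $y_*=\eta/(30L)$ and $y_j=(\eta+z_j)/(30L)\le L/10$. The signed measure $\delta_{y_*}-\sum_jw_j\delta_{y_j}$ annihilates polynomials of degree at most $L$. Write its Jordan decomposition as $w(\nu_1-\nu_0)$, where $\nu_0,\nu_1$ are probability measures and $1\le w\le17$. The measure $\nu_0$ does not charge $y_*$.

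Let $\lambda_b=\int\log(1/y)\,d\nu_b$. By partial fractions,
$$w(\lambda_1-\lambda_0)=\int_\eta^\infty\Big(\frac1s-\sum_j\frac{w_j}{s+z_j}\Big)ds=\int_\eta^\infty\frac1s\prod_j\frac{z_j}{z_j+s}\,ds\ge e^{-5}\log\frac2\eta,$$
where the last step keeps only $s\le2$. With $c_0=e^{-5}/68$, this gives $\lambda_1-\lambda_0\ge4g$. Set $h=\log m+(\lambda_0+\lambda_1)/2$.

**The priors.** Under hypothesis $b$, draw IID weights $x_1,\dots,x_\kappa$. Each equals an atom $y$ of $\nu_b$ with probability $m\nu_b(\{y\})/(\kappa y)$, and is zero otherwise. These probabilities sum to at most $30mL/s_n\le1/2$.

Let $X=\sum_ax_a$, $J=\sum_ax_a\log(1/x_a)$ and $r=\log(30L/\eta)$. Every atom satisfies $|\log y|\le r$. The means of $X$ and $J$ are $m$ and $m\lambda_b$, and their variances are at most $mL$ and $mLr^2$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $\kappa$. By Chebyshev's inequality, with probability $1-o(1)$,
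$$|X-m|\le m^{3/4},\qquad|J-m\lambda_b|\le rm^{3/4}.$$
The PMF $x/X$ then has entropy $\log X+J/X=\log m+\lambda_b+O(rm^{-1/4})$. The error is at most $g$ for large $n$, because $r\lesssim\log(30L)\log(2/\eta)$.

For $b=0$, the number of nonzero weights is binomial with mean at most $30mL\le s_n/2$. It is thus at most $s_n$ with probability $1-o(1)$. Let $P_b$ be $x/X$ conditioned on these events.

**Indistinguishability.** Draw independent Poisson counts with means $x_a$. Before conditioning, the counts are IID, and each equals $k\ge1$ with probability $\frac m{\kappa\,k!}\int e^{-y}y^{k-1}d\nu_b$. Expand $e^{-y}$ and cancel the matching moments. The total variation distance between the two count vectors is at most
$$m\sum_{\substack{k\ge1,\ l\ge0\\k-1+l>L}}\frac{(L/10)^{k-1+l}}{(k-1)!\,l!}=m\sum_{j>L}\frac{(L/5)^j}{j!}\le m\sum_{j>L}(e/5)^j=o(1).$$
Conditioning adds $o(1)$. The total count is at least $n$ with probability $1-o(1)$. In that case, order the counted symbols uniformly at random and keep the first $n$. This produces an IID sample from $x/X$ and cannot increase the distance. ∎

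*Proof of the lower bound in Theorem 2.* Suppose that $P_0,P_1$ are random PMFs on $\kappa$ symbols, with $H(P_1)-H(P_0)\ge\Delta$ for all realizations. Suppose also that their samples of size $\lfloor3T/(2K)\rfloor$ are within distance $1/10$. We claim that the minimax regret is at least $\Delta T/20$.

Draw all arms independently from the law of $P_0$. Some arm $i$ has $\mathbb E[N_i(T)]\le T/K$, so the event $\{N_i(T)\le3T/(2K)\}$ has probability at least $1/3$. This event depends on arm $i$ only through its first $\lfloor3T/(2K)\rfloor$ symbols. It therefore has probability at least $7/30$ when arm $i$ is drawn from the law of $P_1$ instead. On it, at least $T/4$ plays have gap at least $\Delta$. The claim follows.

For the first term of (7), put mass $1-\theta$ on one symbol and spread $\theta$ evenly over the other $\kappa-1$. For $\theta\le1/3$, the derivative of the entropy in $\theta$ is $\log\frac{(\kappa-1)(1-\theta)}\theta\ge\log\kappa$. Compare $\theta=\frac14$ with $\theta=\frac14+\epsilon$, where $\epsilon=\frac1{20}\sqrt{K/T}$. The divergence per symbol is at most $16\epsilon^2/3$, so Pinsker's inequality gives distance at most $1/10$. The claim applies with $\Delta=\epsilon\log\kappa$.

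For the second term, let $n_\kappa=\lfloor\kappa/(500\log\kappa)\rfloor$. If $n_\kappa<n_0$, then $\kappa$ is bounded and the first term dominates. Assume $n_\kappa\ge n_0$.

If $T/K\le n_\kappa/2$, apply Lemma 10 with $n=n_0\vee\lfloor3T/(2K)\rfloor\le n_\kappa$. Since $n\lesssim T/K$,
$$g\ge c_0\log\Big(1+\frac\kappa{500\,n\log\kappa}\Big)\gtrsim\log\Big(1+\frac{K\kappa}{T\log\kappa}\Big),$$
and the claim gives the result. For larger $T$, the regret is at least the regret at horizon $K\lfloor n_\kappa/2\rfloor$. That is $\gtrsim K\kappa/\log\kappa$, which bounds the second term of (7). ∎

## Appendix C. Proofs for Section V

*Proof of Proposition 3.* Write $B=B_\kappa$, $H=H(p)$ and $V=V(p)$. We work on the event of Proposition 1, on which $nD(\hat p\|p)\le G_0$.

**Comparing standard deviations.** For every real $r$,
$$(|r|\wedge B)^2\le(B+2)(e^{-r}-1+r).$$
Indeed, $e^{-r}-1+r$ is at least $r^2/2$ for $r\le0$, and at least $r^2/(2+r)$ for $r\ge0$. For an observed symbol $y$ and $r=\log(\hat p(y)/p(y))$, we have $M_y(e^{-r}-1+r)=d(M_y,np(y))$. Summing over $y$ gives
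$$\sum_\ell\Big(B\wedge Z_\ell-B\wedge\log\frac1{\hat p(Y_\ell)}\Big)^2\le(B+2)G_0 .$$
Since $\mathrm{sd}$ is a seminorm,
$$|\mathrm{sd}(Z\wedge B)-\hat\sigma|\le\sqrt{(B+2)G_0/n}.\tag{22}$$

**Proof of (10).** Let $Z'=Z\wedge B_S$ and $\mu'=\mathbb EZ'$. From $\mathbb P[Z>z]\le Se^{-z}$ we get $0\le H-\mu'\le Se^{-B_S}\le u/n$. Truncation is a contraction, so $\mathrm{sd}(Z')\le\mathrm{sd}(Z\wedge B)$ and $\mathrm{Var}\,Z'\le V$. The average of the $Z'_\ell$ is at most $\bar Z\le\hat H$. Lemma 8 applied to $Z'$, together with (22) and $v\le u$, now gives (10).

**Proof of (11) and (12).** Each of the following four bounds fails with probability at most $e^{-u}$:
$$\sum_\ell(Z_\ell-B_S)_+\le2u,\qquad\sum_\ell(Z'_\ell-\mu')\le\sqrt{2nVu}+uB_S,$$
$$\sum_\ell(Z'_\ell-\mu')^2\le2nV+uB_S^2,\qquad\hat S\le1+2n\zeta(p)+u .$$
The first follows from $\mathbb Ee^{(Z-B_S)_+}\le1+Se^{-B_S}\le1+u/n$. The second is Bernstein's inequality. The last two follow from (F3), since the mass outside a most likely symbol is at most $\zeta(p)$. Including the event of Proposition 1, the total failure probability is at most $19n^2e^{-u}\le t^{-8}$.

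The first bound implies $\sum_\ell(Z_\ell\wedge B-Z'_\ell)^2\le2uB$. Hence
$$\sqrt n\,\mathrm{sd}(Z\wedge B)\le\sqrt{2nV+uB_S^2}+\sqrt{2uB}.$$
Using (22) and $G_0\ge2u$ in (8), we obtain
$$n(W-H)\lesssim\sqrt{nVu}+uB_S+n(\hat H-\bar Z)+\sqrt{uBG_0}.\tag{23}$$
Now (12) follows from $n(\hat H-\bar Z)\le G_0\lesssim(n\zeta(p)+u)\log\kappa$ and $\sqrt{uBG_0}\le uB+G_0$.

For (11), Proposition 1 gives $n(\hat H-\bar Z)\lesssim\Phi+u$. With $a=\log(e\kappa/S)$, we also have $G_0\lesssim Sa+u$. Let $\rho=S/\log^2t$. If $\rho\le1$, then $Sa\lesssim\Phi$. If $\rho>1$, then $B\lesssim a\log(e\rho)\log t$, so
$$\sqrt{uBSa}\lesssim Sa\sqrt{\log(e\rho)/\rho}\lesssim\Phi .$$
In both cases $\sqrt{uBG_0}\lesssim\Phi+\sqrt{uB(u+\Phi)}$. Insert $B\le B_S+\log\kappa$ and $\sqrt{uB_S(u+\Phi)}\le uB_S+u+\Phi$ into (23) to get (11). ∎

*Proof of Theorem 4.* The method of types gives $\mathbb P[nD(\hat p\|p)>z]\le(n+1)^\kappa e^{-z}$ [25, Thm. 11.2.1]. Combine this with (10) for $v=u$, and take a union bound over $n\le t$. The index of $i^*$ is below $H^*$ in round $t$ with probability $\lesssim1/(t\log^2(et))$.

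Fix a suboptimal arm $i$. The expected number of rounds in which this happens, or in which (11) or (12) fails for arm $i$, is $O(1)$. If arm $i$ is played with $n$ samples in any other round $K<t\le T$, its index is at least $H^*$. Hence
$$n\Delta_i\lesssim\sqrt{nV_iu}+u\log(e+\kappa n/u)+u\log\kappa+\min\{\Phi(S_i,\kappa,T),\ n\zeta_i\log\kappa\}.$$
By the AM–GM inequality and (F4), the first two terms, with their constants, are at most
$$\tfrac12n\Delta_i+CV_iu/\Delta_i+Cu\log(e+\kappa/\Delta_i).$$
If $\Delta_i>C\zeta_i\log\kappa$ for a large enough $C$, the last term contributes at most $n\Delta_i/4$. Finally, $u\lesssim\log T$ and $\Delta_i\le\log\kappa\lesssim\log(e+\kappa/\Delta_i)$. So $n\Delta_i$ is at most a constant times the $i$th summand of (14). The same is true of the cost of the first play and of the exceptional plays. Distinct plays have distinct $n$, which proves (14).

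For (15), fix a set of $\kappa$ symbols containing $\mathrm{supp}\,p_i$. After relabeling unobserved symbols, all PMFs $q$ may be taken on this set. By compactness,
$$r\mapsto\min\{D(r\|q):H(q)\ge H^*\}$$
is lower semicontinuous. For $0<k<D_i^*$, it therefore exceeds $k$ on a neighborhood of $p_i$. By Hoeffding's inequality, the expected number of $n$ for which $\hat p$ is outside that neighborhood is finite. For the other $n$, the condition $U_{\rm kl}\ge H^*$ forces
$$nk\le\log\big(T\log^2(eT)\big)+(\kappa+2)\log(n+1),$$
so $n\le(1+o(1))\log T/k$. Let $k\uparrow D_i^*$.

Conversely, consider a policy with subpolynomial regret on $\mathcal P_\kappa$, and a PMF $q$ on this set with $H(q)>H^*$. The left side of (F5) is $o(T^{a-1})$ for every $a>0$. Thus $\liminf\mathbb E[N_i(T)]/\log T\ge1/D(p_i\|q)$. If $H^*<\log\kappa$, mixing a minimizer with a small multiple of the uniform PMF shows that the infimum of these divergences is $D_i^*$. ∎

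*Proof of Theorem 5.* Let $n=\lfloor(S-1)/(500\log S)\rfloor$, and choose $S_0$ so that $n\ge n_0$. Apply Lemma 10 on $\kappa-1$ symbols. Since $s_n\le S-1$, we have $g\ge c_0\log(2\kappa/S)$. Put
$$\theta=\frac1{10\log\kappa},\qquad\tilde P_b=(1-\theta)\delta_\kappa+\theta P_b .$$
Then $H(\tilde P_b)=h_2(\theta)+\theta H(P_b)$, where $h_2$ is the binary entropy. With $c=c_0/20$, we have $\theta g\ge\Delta$.

Let arm 1 be binary with entropy $h_2(\theta)+\theta h$. This is possible because the value is at most $h_2(0.1)+0.1<\log2$. Draw the other arms independently from the law of $\tilde P_0$. Every resulting instance lies in $\mathcal P_S$, and arms $2,\dots,K$ have gap at least $\Delta$.

Let $n'=\lfloor n\log\kappa\rfloor\le T/2$. Among $n'$ symbols from $\tilde P_b$, more than $n$ come from $P_b$ with probability at most $1/10$, by Markov's inequality. So samples of size $n'$ from $\tilde P_0$ and $\tilde P_1$ are within distance $1/5$.

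Now draw one arm $i\ge2$ from the law of $\tilde P_1$ instead. The instance lies in $\mathcal P_\kappa$, and all other arms have gap at least $\Delta$. The hypothesis on the policy gives $\mathbb P[N_i(T)\le n']\le1/5$. This event depends on arm $i$ only through its first $n'$ symbols, so under the original prior it has probability at most $2/5$. The average regret under that prior is therefore at least
$$\tfrac35(K-1)n'\Delta\gtrsim\frac{KS\log(e\kappa/S)}{\log S}.\qquad∎$$

## Appendix D. Proofs for Section VI

*Proof of Theorem 6.* Initialization costs $\sum_i\Delta_i$. The rounds $t<\sqrt S$ cost at most $\sqrt S\log S\lesssim S/\log S$. In all later rounds, Proposition 3 applies to every arm with $\kappa=t^2$.

**The best arm.** Apply (10) with
$$v=\log_+(t/S^\gamma)+3\log\big(2n\log(et)\big)\le u .$$
We have both $B_S\le\log S+\log(e+n)$ and $B_S\le3\log(2t)$. Therefore
$$\begin{aligned}vB_S&\le\log_+(t/S^\gamma)\log S+\log t\,\log(e+n)+9\log(2t)\log\big(2n\log(et)\big)\\&\le\frac{\log^2t}{4\gamma}+u\log(nu).\end{aligned}$$
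The last step uses $(\log t-\gamma x)x\le\log^2t/(4\gamma)$, together with $e+n\le nu$ and $2\log(et)\le u$. So (10) implies that the index of $i^*$ is at least $H^*$.

Since $(n+1)e^{-v}\le n^{-2}S^\gamma/(t\log^3(et))$, the expected number of rounds in which this fails is at most
$$C+C\sum_{t\ge\sqrt S}\frac{S^\gamma}{t\log^3(et)}\lesssim\frac{S^\gamma}{\log^2S}.$$
Each such round costs at most $\log S$.

**A suboptimal arm.** The rounds in which (11) fails for arm $i$ contribute $O(\Delta_i)$. Let $\bar u=10\log(2T)$ and
$$\bar\Phi=\frac{S_i\log T}{\log(e+S_i/\log^2T)},$$
so that $\Phi(S_i,t^2,t)\lesssim\bar\Phi$ for $t\le T$. In any remaining play of arm $i$, with $n$ samples, (11) and (16) give
$$n\Delta_i\le\frac{\log^2T}{4\gamma}+C\left[\sqrt{nV_i\bar u}+\bar u\log(e+S_i\bar un)+\bar\Phi+\bar u\sqrt{\bar u+\bar\Phi}\right].$$
Fix $\delta\in(0,1/2)$. By the AM–GM inequality and (F4), the term $C[\cdots]$ is at most
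$$\delta n\Delta_i+\delta\log^2T+C_\delta\,\Gamma_i(T)\log T .$$
Take $\delta=\epsilon/4$ and rearrange. This bounds $n\Delta_i$ by the first two terms in the bracket of (17), which proves (17).

If the nonzero gaps are at least $\Delta$, then $V_i\lesssim\log^2S$ shows that (17) is $O(S^\gamma\log^2T)$, with a constant depending only on $K$ and $\Delta$. Hence the policy is $\gamma$-consistent. ∎

*Proof of Theorem 7.* Fix an instance, a suboptimal arm $i$, and $a,\epsilon\in(0,1/2)$. Let
$$M=\lceil T^{1/(2\gamma)}\rceil,\qquad\theta=\frac{\Delta_i+2\epsilon}{\log M}.$$
For large $T$, let $q=(1-\theta)p_i+\theta r$, where $r$ is uniform on $M$ symbols outside the support of $p_i$. Then $D(p_i\|q)=-\log(1-\theta)=(1+o(1))\theta$. By concavity of the entropy, for large $T$,
$$H(q)\ge(1-\theta)H_i+\theta\log M\ge H^*+\epsilon .$$

After $p_i$ is replaced by $q$, all other arms have gap at least $\epsilon$, and all supports have size $O(M)$. By $\gamma$-consistency, the regret on this instance is $O(T^{1/2+a})$. Hence $\mathbb Q[N_i(T)\le T/2]=O(T^{a-1/2})$. On the original instance, $\mathbb P[N_i(T)>T/2]=O(T^{a-1})$. Now (F5) gives
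$$\mathbb E[N_i(T)]\ge\frac{(\frac12-a)\log T-O(1)}{(1+o(1))\theta}=(1-o(1))\frac{\frac12-a}{2\gamma(\Delta_i+2\epsilon)}\log^2T .$$
Multiply by $\Delta_i$, let $a,\epsilon\downarrow0$, and sum over the suboptimal arms. This proves the lower bound. On a fixed instance $\Gamma_i(T)=O(\log\log T)$, so (17) gives the matching upper bound. ∎

## References

[1] N. Weinberger and M. Yemini, "Multi-armed bandits with self-information rewards," *IEEE Trans. Inf. Theory*, 2023. Theorem numbers refer to arXiv:2209.02211.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[3] A. N. Burnetas and M. N. Katehakis, "Optimal adaptive policies for sequential allocation problems," *Adv. Appl. Math.*, 1996.

[4] G. Valiant and P. Valiant, "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," *STOC*, 2011.

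[5] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

[6] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, 2015.

[7] Y. Han, J. Jiao, and T. Weissman, "Adaptive estimation of Shannon entropy," arXiv:1502.00326.

[8] Y. Hao and A. Orlitsky, "Unified sample-optimal property estimation in near-linear time," arXiv:1911.03105.

[9] P. Grassberger, "Entropy estimates from insufficient samplings," arXiv:physics/0307138.

[10] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal prediction of the number of unseen species," *PNAS*, 2016.

[11] R. Agrawal, "Finite-sample concentration of the empirical relative entropy around its mean," arXiv:2203.00800.

[12] Y. Zhao, "An optimal uniform concentration inequality for discrete entropies on finite alphabets in the high-dimensional setting," *Bernoulli*, 2022.

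[13] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[14] R. Degenne and V. Perchet, "Anytime optimal algorithms in stochastic multi-armed bandits," *ICML*, 2016.

[15] J.-Y. Audibert, R. Munos, and C. Szepesvári, "Exploration–exploitation tradeoff using variance estimates in multi-armed bandits," *Theoret. Comput. Sci.*, 2009.

[16] T. M. Cover and E. Ordentlich, "Universal portfolios with side information," *IEEE Trans. Inf. Theory*, 1996.

[17] F. Orabona and K.-S. Jun, "Tight concentrations and confidence sequences from the regret of universal portfolio," *IEEE Trans. Inf. Theory*, 2024.

[18] H. Hadiji and G. Stoltz, "Adaptation to the range in $K$-armed bandits," arXiv:2006.03378.

[19] K. Ashutosh, J. Nair, A. Kagrecha, and K. Jagannathan, "Bandit algorithms: Letting go of logarithmic regret for statistical robustness," arXiv:2006.12038.

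[20] G. Genalti and A. M. Metelli, "Parameter-free heavy-tailed bandits," arXiv:2607.29460.

[21] L. Tran-Thanh and J. Y. Yu, "Functional bandits," arXiv:1405.2432.

[22] M. Carrasco and A. Cholaquidis, "Concave statistical utility maximization bandits via influence-function gradients," arXiv:2604.22140.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[24] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge Univ. Press, 2020.

[25] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
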